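# On the Limits of Energy Balancing for Sensor Network Lifetime on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network that monitors a pipeline by compressive sensing must activate, in every timeslot, at least $M$ nodes that connect two sinks. Energy balancing activates as few nodes as possible and prefers those with more normalized residual energy. Du, Gkatzikis, Fischione and Xiao state that, on a line with a common transmission range, this rule is asymptotically optimal as the batteries grow and always reaches half of the maximum lifetime. We disprove both statements. We construct fixed networks, with a common range and identical batteries, on which every rule of this kind reaches a limiting fraction arbitrarily close to $1-1/(2e)$, however ties are broken. We then determine the exact worst-case ratio on a line with identical large batteries, when ranges may differ, connectivity means a directed path between the sinks, and ties are arbitrary. It is $1-1/\sqrt e\approx0.393$. With a common range, this ratio lies between $1-1/\sqrt e$ and $1-1/e$. With arbitrary batteries and $M\ge2$, the worst-case ratio is exactly $1/M$, even with a common range.

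## I. Introduction

Pipelines, tunnels and bridges can be monitored by a dense line of battery-powered sensors. Compressive sensing lets most of them sleep, provided that the active ones are numerous enough and connect the sinks at the two ends. The lifetime of the network is the number of timeslots for which these requirements can be met.

Du et al. [1], [2] schedule such a network by energy balancing. In each slot, they choose among the smallest feasible sets one with the largest total normalized residual energy. For a common transmission range, [1] states two guarantees. The ratio of the achieved lifetime to the maximum tends to one when all batteries are scaled up (Theorem 2 there), and it is never below $1/2$ (Theorem 3 there).

This paper asks how large a guarantee is possible, for this rule or for any refinement of it. We call a schedule *balanced* if it uses as few nodes as possible and never uses a node that a fresher one could replace. The main results are as follows.

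- **No balanced rule is asymptotically optimal.** For every $n\ge2$ there is a fixed network, with a common range and identical batteries $E$, on which every balanced schedule has ratio $1-\frac12(1-1/n)^n+O(1/E)$ (Theorem 1). This disproves [1, Theorem 2].
- **A constant guarantee survives.** On a line with identical batteries $E$ and arbitrary ranges, every balanced schedule has ratio at least $(1-1/\sqrt e)(1-1/E)$ (Theorem 2). For unequal ranges, connectivity means a directed path between the sinks.
- **The constant $1-1/\sqrt e$ is best possible.** With unfavorable tie-breaking, energy balancing approaches it on networks with identical large batteries and two nearly equal ranges. With a common range, the same construction gives $1-1/e$ (Theorem 3). These networks grow with $E$.
- **With arbitrary batteries, no constant survives.** For $M\ge2$, the worst-case ratio is exactly $1/M$, even with a common range (Theorem 4). This disproves [1, Theorem 3].

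Section II reviews related work and Section III gives the model. Section IV contains the analysis, Section V evaluates the bounds, and Section VI concludes. The lemmas are proved in the appendices.

## II. Related Work

### A. Lifetime maximization by flows

Chang and Tassiulas [3] formulated maximum lifetime routing as a linear program. Kumar et al. [4] gave optimal sleep schedules for barrier coverage, and Bagaria et al. [5] solved the coverage lifetime problem on a line by maximum flow. These works have no cardinality constraint. Our subject is the loss of a rule that decides slot by slot. We use two standard facts from this area: connectivity on a line is an interval covering condition, and a minimal interval cover has depth at most two.

### B. Balancing rules

Energy balance is closely tied to optimal lifetime in some data gathering models [6]. The closest work to ours is [1], which analyzes the rule of [2]. We take the model from [1] and refer to the numbering of its arXiv version. The four-node pattern at the center of our first example is that of [1, Fig. 2]. There it costs a single slot, whereas we make it cost a constant fraction of the lifetime. The flow upper bound of [1] is not affected.

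The geometric recursions below resemble those that give $1-1/e$ in online matching [7], [8]. There, an adversary supplies the requests. Here the same request is made in every slot, so the network itself has to steer the rule.

## III. Problem Formulation and Preliminaries

There are $N$ sensor nodes on a line, strictly between two sinks $s_l$ and $s_r$. Node $v$ has position $x_v$ and range $r_v$, and it *links to* $u$ if $|x_u-x_v|\le r_v$. Sensor $v$ has an integer battery $E_v\ge1$, and each activation costs one unit. The network has a *common range* if all $r_v$ are equal, and *identical batteries* if all $E_v$ equal $E$.

The *load* of a node is the number of its past activations. A node is *alive* while its load is below $E_v$. A *site* is a group of nodes with the same position and range. A set of nodes is *exhausted* when none of them is alive. Co-location is only a convenience, since slightly enlarging all ranges and then perturbing the positions preserves the links.

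### A. Lifetime maximization problem

**Definition 1 (Feasible set).** A set $S$ of sensors is *connected* if some directed path from $s_l$ to $s_r$ has all its interior nodes in $S$. It is *feasible* if it is connected and $|S|\ge M$, where $M\ge1$ is given.

The maximum lifetime $T_{\max}$ is the greatest length of a sequence of feasible sets that respects the batteries.

**Remark 1.** With a common range, this is exactly the model of [1], where $M$ is called $M_{\rm cs}$. With unequal ranges, the dynamic program of [1] considers only sets that form a single left-to-right path. Our statements on unequal ranges use Definition 1, which also admits active nodes off the path.

### B. Energy balancing problem

Let $M_c$ be the smallest size of a connected set of alive nodes in the current slot. The normalized residual energy of $v$ is $p_v=1-\mathrm{load}(v)/E_v$.

*Energy balancing* [1, Problem (4)] activates a connected set of $\max\{M,M_c\}$ alive nodes that maximizes $\sum p_v$. It stops when no feasible set is alive. A *run* is an execution with some choice among tied optima, and $T_G$ is its lifetime.

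**Definition 2 (Balanced schedule).** A schedule is *balanced* if it continues while a feasible set is alive and, in every slot:

1. it activates a connected set of exactly $\max\{M,M_c\}$ alive nodes;
2. no active node can be replaced by an inactive node of larger $p_v$ without losing connectivity.

Every run of energy balancing is balanced. This remains true if $\sum p_v$ is replaced by $\sum f(p_v)$ for any strictly increasing $f$.

For a point $\xi$ with $x_{s_l}+r_{s_l}<\xi\le x_{s_r}$, the set of sensors
$$W_\xi=\{v: x_v<\xi\le x_v+r_v\}$$
is a *cut*. A node $v$ of a connected set $S$ is *redundant* if $S\setminus\{v\}$ is connected, and *essential* otherwise.

**Lemma 1.**

(a) A set is connected if and only if it meets every cut. A connected set contains a path that moves strictly from left to right.

(b) A cut contains at most two essential nodes of a connected set.

(c) If a slot of a balanced schedule has a redundant node, then this slot and all earlier slots use exactly $M$ nodes. If the schedule ends with no cut exhausted, then all slots use exactly $M$ nodes and fewer than $M$ nodes remain alive.

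(d) In a balanced schedule with identical batteries, the load of a redundant node is at most that of every inactive node. The loads within a site differ by at most one.

*Proof.* See Appendix A. ∎

## IV. Performance Analysis of Balanced Schedules

### A. Staircase networks

The following networks make the shortest path visit prescribed sites in a prescribed order. Fix $n\ge2$ and $0<\epsilon\le1/20$, and put
$$a_j=-\tfrac12+\epsilon(1+j/n),\qquad j=1,\dots,n.$$

For $0\le i\le n+2-j$, place a site $(i,j)$ at $a_j-i$. We say that it lies in *column* $i$ and *row* $j$. It is *large* if $i\ge n+1-j$, and *small* otherwise. Place $s_l$ at $a_1-n-2$.

Reflect this arrangement in the origin to obtain the right half and $s_r$. Reflected sites keep their row and their type. All ranges so far are 1. Write $A_j$ and $B_j$ for the small sites at $a_j$ and $-a_j$. We use three versions, whose site sizes are chosen later.

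| Network | Additional sites |
|---|---|
| $\mathcal F$ | $X$ at $-\frac12-\epsilon$ and $Y$ at $\frac12+\epsilon$, of range 1 |
| $\mathcal H_1$ | none |
| $\mathcal H_2$ | $X$ at $-\frac12+3\epsilon$ and $Y$ at $\frac12$, of range $1-4\epsilon$; $X'$ at $-1$ and $Y'$ at $1$, of range 1 |

Let $L_j$ consist of the large sites of rows $1,\dots,j$ and the small sites of row $j$ other than $A_j,B_j$, in both halves. Thus $L_j$ has $2(n+j)$ sites, and $L_n$ has only large sites.

A *$j$-route* consists of one node from each site of $L_j$ and one node from each site of a *middle pair*. In $\mathcal H_1$ and $\mathcal H_2$, the middle pair is $(A_j,B_j)$. In $\mathcal F$, it is any of $(A_j,B_j)$, $(A_j,Y)$ and $(X,B_j)$.

Let $W=\bigcup_j A_j$ in $\mathcal H_1$, and $W=\bigcup_j(A_j\cup B_j)$ in $\mathcal F$ and $\mathcal H_2$. Put $w=|W|$.

**Lemma 2.**

(a) After the small sites of rows $1,\dots,j-1$ are deleted, the connected sets of minimum size are exactly the $j$-routes. In particular, every connected set of the original network has at least $2n+4$ nodes.

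(b) The set $W$ is a cut. Suppose that all batteries equal $E$, all $A_j$ and $B_j$ have $s$ nodes, the additional sites have at least $ns$ nodes, and the large sites have at least $w$ nodes. Then connectivity can be maintained for $wE$ slots.

*Proof.* See Appendix B. ∎

### B. Failure of asymptotic optimality

**Theorem 1.** *For every $n\ge2$ there is a line network with a common range that has the following property. If $M\le2n+4$ and all batteries equal $E$, then the lifetime $T$ of every balanced schedule satisfies*
$$\frac{T}{T_{\max}}=1-\frac12\Big(1-\frac1n\Big)^n+O(1/E).$$
*The network does not depend on $E$, and the implied constant depends only on $n$.*

The schedule passes through the rows in order. Each row leaves $X$ and $Y$ partly drained. The next row then offers fresh sites $A_j$ and $B_j$, and the schedule has to use both, although they lie in the same cut.

*Proof.* Put $s=n^{n-1}$ and $q_j=1-(1-1/n)^j$. In $\mathcal F$, give

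- $s$ nodes to each $A_j$ and $B_j$, so that $w=2ns$;
- $ns$ nodes to each of $X$ and $Y$;
- $s(2-q_{j-1})$ nodes to every other small site of row $j$;
- $w+1$ nodes to every large site.

By Lemma 2, $T_{\max}=wE$, and every slot of a balanced schedule uses a minimum connected set of alive nodes. Such a set has at most one node per site, so no large site is ever exhausted.

Let $E$ be large. We show by induction that the schedule reaches times $0=\tau_0<\tau_1<\dots<\tau_n$ such that, after slot $\tau_j$:

1. the small sites of rows at most $j$ have $O(1)$ energy left;
2. the nodes in small sites of later rows have load $O(1)$;
3. the nodes of $X$ and $Y$ have load $q_jE+O(1)$.

This holds for $j=0$. Assume it for $j-1$ and write $q=q_{j-1}$. Stage $j$ starts after slot $\tau_{j-1}$. It ends at the first time $\tau_j$ at which $A_j\cup B_j$, another small site of row $j$, $X$, or $Y$ is exhausted. Until then a $j$-route is alive, so the schedule continues.

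Only $O(1)$ slots of the stage use a small site of an earlier row. By Lemma 2(a), every other slot uses a $j$-route. Let $D$, $P$ and $Q$ count the $j$-routes used so far in the stage with middle pairs $(A_j,B_j)$, $(A_j,Y)$ and $(X,B_j)$, respectively. By Lemma 1(d), the loads per node are, up to $O(1)$,
$$A_j:\ \frac{D+P}{s},\qquad B_j:\ \frac{D+Q}{s},\qquad X:\ qE+\frac{Q}{ns},\qquad Y:\ qE+\frac{P}{ns}.\tag{1}$$
In the other small sites of row $j$, they are $(D+P+Q)/(s(2-q))+O(1)$.

Whenever the pair $(A_j,B_j)$ is used, a node of $X$ could replace the node of $A_j$. Alternatively, a node of $Y$ could replace the node of $B_j$. Adding the two inequalities given by Definition 2 yields
$$\frac{2D+P+Q}{s}\le 2qE+\frac{P+Q}{ns}+O(1).$$
Hence $D\le sqE+O(1)$ throughout the stage. Since $q<1$, the stage cannot end with $P=Q=0$.

Consider the first slot that increases $P$ or $Q$, say $P$. A node of $B_j$ is either dead or able to replace the active node of $Y$. In both cases, its load is at least the load of that node. By (1), $D\ge sqE-O(1)$. At the end of the stage we therefore have
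$$D=sqE+O(1).\tag{2}$$

The batteries of $A_j$ and $B_j$ now give $P,Q\le s(1-q)E+O(1)$. Since $q+(1-q)/n=q_j<1$, neither $X$ nor $Y$ is exhausted. Each remaining way of ending the stage gives $D+P+Q=s(2-q)E+O(1)$. Thus both $P$ and $Q$ equal $s(1-q)E+O(1)$. This proves properties 1–3 for $j$, and
$$\tau_j-\tau_{j-1}=s(2-q_{j-1})E+O(1).$$

After slot $\tau_n$, the cut $W$ has $O(1)$ energy left. Therefore
$$T=sE\sum_{j=1}^n\Big(1+(1-1/n)^{j-1}\Big)+O(1)=nsE(1+q_n)+O(1).$$
Dividing by $2nsE$ completes the proof. ∎

**Remark 2.** The proof of [1, Theorem 2] rests on [1, Lemma 5], which bounds the flow on a wasteful link by one unit. The argument for that lemma assumes that the four nodes involved are all unused when the link is first chosen. Here those nodes correspond to $X,A_j,B_j,Y$, and the outer two have been drained beforehand. By (2), the wasteful links carry $\Theta(E)$ units for every $j\ge2$.

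### C. A guarantee for identical batteries

**Theorem 2.** *On a line with arbitrary ranges and identical batteries $E$, and for every $M$, every balanced schedule has lifetime*
$$T\ge\big(1-e^{-1/2}\big)\Big(1-\frac1E\Big)T_{\max}.$$

*Proof.* Assume $T_{\max}>0$ and put $\kappa=T_{\max}/E$. No node dies before $E$ slots have passed, so $T\ge E$. This settles the case $\kappa\le2$.

Let $\kappa>2$. Counting the total energy gives $N\ge\kappa M$. If the schedule ends with no cut exhausted, Lemma 1(c) gives $MT\ge(N-M)E$. Then $T\ge(\kappa-1)E\ge T_{\max}/2$.

Suppose instead that a cut $C$ is exhausted. Every feasible set meets $C$, so $|C|\ge\kappa$. Put $c=1/(\kappa-1)\in(0,1)$ and $E'=E-1$. We claim that
$$T\ge\frac{E'}{c}\Big(1-(1-c)^{\kappa/2}\Big).\tag{3}$$
This is clear if $cT\ge E'$. Otherwise, $\phi(t)=1/(E'-ct)$ is positive and increasing on $[0,T]$. Give slot $t$ the weight $\int_{t-1}^t\phi$.

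By Lemma 1(c) and (d), the load of a node that is redundant in slot $\sigma$ is at most the average load of the $N-M$ inactive nodes. This average is at most $M\sigma/(N-M)\le c\sigma$.

For $v\in C$, let $\sigma$ be the last slot in which $v$ is redundant, or $0$ if there is none. Since $v$ dies, it is essential in at least $E'-c\sigma$ slots after $\sigma$. Their total weight is at least
$$\int_\sigma^{\sigma+E'-c\sigma}\phi=\frac1c\ln\frac1{1-c}.$$
Sum this over $v\in C$. By Lemma 1(b), each slot is counted at most twice, so
$$\frac{\kappa}{c}\ln\frac1{1-c}\le2\int_0^T\phi=\frac2c\ln\frac{E'}{E'-cT}.$$
This proves (3).

Finally, put $\theta=\sqrt e-1<3/4$. Since $c\kappa=1+c$,
$$-\frac\kappa2\ln(1-c)=\frac12+\sum_{i\ge1}\frac12\Big(\frac1i+\frac1{i+1}\Big)c^i\ \ge\ \frac12+\sum_{i\ge1}\frac{(\theta c)^i}{i}.$$
Hence $(1-c)^{\kappa/2}\le e^{-1/2}(1-\theta c)=1-(1-e^{-1/2})c\kappa$. Substituting in (3) gives $T\ge(1-e^{-1/2})\kappa E'$. ∎

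### D. Tightness of the guarantee

The preceding proof allows a cut to lose energy in two ways. Connectivity drains some of its nodes one after another, while the cardinality constraint wears down the rest. These effects normally compete, because a spare activation can be spent on avoiding a drained node. We attach a structure that withholds all spare activations and releases them in rare bursts.

Let $R\in\{1,2\}$. In $\mathcal H_R$, give every small site $E$ nodes, so that $w=RnE$. Give every other site $10w$ nodes. Let $N_0$ be the resulting number of nodes, and put
$$m_0=2n+4,\qquad \nu=4n+4,\qquad k=\nu E,\qquad K=E\big(N_0+w+(w+1)\nu\big).$$

Replace the right sink by a site of $\Pi=K+w+m_0$ nodes, called the *pool*. To its right, place $K$ *chains*. A chain starting at $\xi$ has

- two *junctions* of $w$ nodes each, at $\xi$ and $\xi+k+1$;
- $k$ *thin* sites of one node each, at $\xi+1,\dots,\xi+k$;
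- $k+1$ *thick* sites of $w-1$ nodes each, at $\xi+\frac12,\dots,\xi+k+\frac12$.

Empty gaps of length 1 separate the pool, the successive chains and the new right sink. All new nodes have range 1. Give every sensor the battery $E$, and set
$$M=m_0+1+K(k+3).$$
Call this network $\mathcal H_R^+$. *Period* $h\ge0$ consists of slots $hw+1,\dots,(h+1)w$. Its first slot is a *burst*.

**Lemma 3.** Let $E>10$. The network $\mathcal H_R^+$ has $T_{\max}=wE$. It admits a run of energy balancing with the following properties in all slots $t\le0.8wE$, for as long as a $j$-route is alive for some $j$.

(a) Outside bursts, the active nodes of $\mathcal H_R$ form a minimum connected set of alive nodes of $\mathcal H_R$.

(b) A node of $\mathcal H_R$ that is redundant in slot $t$ has load at most $t/w$.

(c) After slot $t$, every node of $\mathcal H_R$ has load at least $t/w-2$.

*Proof.* See Appendix C. ∎

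**Theorem 3.** *Let $n\ge2$ and $R\in\{1,2\}$. On $\mathcal H_R^+$, which has identical batteries $E$, some run of energy balancing satisfies*
$$\frac{T_G}{T_{\max}}=1-\Big(1-\frac1{Rn}\Big)^n+O(1/E),$$
*where the implied constant depends only on $n$. For $R=1$ the range is common. For $R=2$ the ranges are $1$ and $1-4\epsilon$, with $\epsilon>0$ arbitrarily small.*

*Proof.* Let $E$ be large, and consider the slots covered by Lemma 3. If two nodes of a site of $\mathcal H_R$ are active in slot $t$, both are redundant. By Lemmas 3(b) and 1(d), all nodes of that site then have load at most $t/w+2$ after the slot. In any other slot, the total load of the site rises by at most one.

Consequently, the loads in a site of $10w$ nodes are at most $t/w+t/(10w)+3<E$. These sites stay alive.

Let $\Lambda(t)$ be the total load of a small site after slot $t$, and put $\beta(t)=Et/w=t/(Rn)$. Lemma 3(c) and the observation above give
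$$\Lambda(t)\ge\beta(t)-2E,\qquad \Lambda(t)\le\max\{\Lambda(t-1)+1,\ \beta(t)+2E\}.\tag{4}$$

Let $\tau_0=0$. Stage $j$ starts after slot $\tau_{j-1}$ and ends at the first time $\tau_j$ at which a small site of row $j$ is exhausted. We prove by induction that, at time $\tau_j$:

1. the small sites of rows at most $j$ have $O(E)$ energy left;
2. the small sites of later rows have been used in only $O(E)$ slots;
3. $\tau_j=\big(1-(1-1/(Rn))^j\big)wE+O(E)$.

Assume this for $j-1$. By property 2 and (4), every small site of row $j$ starts the stage with total load $\beta(\tau_{j-1})+O(E)$. This is below its capacity $E^2$, so a $j$-route is alive until the stage ends.

There are at most $E$ bursts, and only $O(E)$ slots of the stage use a small site of an earlier row. By Lemmas 3(a) and 2(a), every other slot uses a $j$-route. Hence every small site of row $j$ satisfies
$$\Lambda(t)=\beta(\tau_{j-1})+(t-\tau_{j-1})+O(E).$$
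The lower bound comes from the $j$-routes. The upper bound comes from (4), because $\beta$ has slope at most one.

The stage therefore lasts $E^2-\beta(\tau_{j-1})+O(E)$ slots, and properties 1 and 2 follow. Since $E^2=wE/(Rn)$,
$$wE-\tau_j=\Big(1-\frac1{Rn}\Big)(wE-\tau_{j-1})+O(E),$$
which gives property 3. These estimates force the stage to end by time $\frac34wE+O(E)$, so the limit $0.8wE$ in Lemma 3 is not reached.

At time $\tau_n$, the cut $W$ has $O(E)$ energy left. However the run continues, $T_G=\tau_n+O(E)$. Dividing by $wE=RnE^2$ completes the proof. ∎

**Corollary 1.** *Let $\rho(E)$ be the infimum of $T_G/T_{\max}$ over all line networks with identical batteries $E$, all $M$ with $T_{\max}>0$, and all runs. Then*
$$\lim_{E\to\infty}\rho(E)=1-e^{-1/2}.$$
*The limit is the same if all ranges must be within a fixed factor greater than one of each other. If the range must be common, the lower and upper limits lie in $[\,1-e^{-1/2},\,1-e^{-1}\,]$.*

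*Proof.* Combine Theorems 2 and 3, letting first $E$ and then $n$ tend to infinity. ∎

### E. Arbitrary batteries

**Theorem 4.** *On a line with arbitrary ranges and batteries, every balanced schedule has lifetime $T\ge T_{\max}/\max\{2,M\}$. For every $M\ge2$ and $\delta>0$, there is a network with a common range on which every balanced schedule has $T\le(1/M+\delta)T_{\max}$.*

*Proof.* By Lemma 1(b) and (c), each slot uses at most $\max\{2,M\}$ nodes of a cut. This proves the lower bound if a cut is exhausted. Otherwise, by Lemma 1(c), the dead nodes had total energy at most $MT$, and every feasible set contains one of them. Hence $T_{\max}\le MT$.

For the example, put $M-1$ nodes with battery $J$ and $J$ nodes with battery 1 at a point within range of both sinks. Every slot needs a unit-battery node, and $T_{\max}=J$. While at least $M$ unit-battery nodes are alive, a balanced schedule activates only nodes that have never been used. There are at most $(J+M-1)/M$ such slots, and at most $M-1$ later ones. Thus $T\le J/M+M$, and it suffices to take $J\ge M/\delta$. ∎

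## V. Numerical Evaluations

The table evaluates the limiting ratios of Theorems 1 and 3 as $E\to\infty$. All batteries are identical. The entries come from the formulas, not from simulation.

| Setting | $n=2$ | $n=3$ | $n=10$ | $n\to\infty$ |
|---|---|---|---|---|
| Fixed network, common range, every balanced schedule | 0.875 | 0.852 | 0.826 | 0.816 |
| Growing network, common range, some run | 0.750 | 0.704 | 0.651 | 0.632 |
| Growing network, two ranges, some run | 0.438 | 0.421 | 0.401 | 0.393 |

For $n=2$, the network of Theorem 1 has 96 sensors at 16 sites, and $T_{\max}=8E$. Up to $O(1)$ slots, every balanced schedule behaves as follows. It spends $4E$ slots exhausting $A_1$ and $B_1$, which leaves $X$ and $Y$ half full. It then uses $A_2$ and $B_2$ together for $E$ slots, until they too are half full. Their remaining energy lasts $2E$ slots. The lifetime is $7E+O(1)$.

These are worst-case networks. They do not conflict with the good performance reported in [1] for random deployments.

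## VI. Conclusion

Large batteries do not make energy balancing optimal on a line, even when all sensors are identical. Changing the increasing weight function or the tie-breaking rule cannot remove the loss as long as the fewest possible nodes are activated. For identical large batteries, arbitrary ranges and arbitrary ties, the exact guarantee under Definition 1 is $1-1/\sqrt e$.

Two questions remain open. For a common range, we have located the corresponding constant only between $1-1/\sqrt e$ and $1-1/e$. Also, Theorem 3, unlike Theorems 1 and 4, uses unfavorable ties, and we do not know whether a good tie-breaking rule improves its constants.

## Appendix A. Proof of Lemma 1

(a) A path from $s_l$ to $s_r$ has a hop that starts to the left of $\xi$ and ends at or beyond $\xi$. Hence it meets $W_\xi$. Conversely, suppose that $S$ meets every cut, and start at $s_r$. While the current position $\xi$ is out of range of $s_l$, move to a node of $S\cap W_\xi$. That node lies strictly to the left and links to the current one. Reversing these moves gives the path.

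(b) Among three intervals $(x_v,x_v+r_v]$ with a common point, one lies in the union of the other two. By (a), its node is redundant.

(c) If a slot has a redundant node, its size exceeds $M_c$, so $M_c<M$. If the schedule ends with no cut exhausted, the alive nodes are connected by (a). They must then number fewer than $M$, so again $M_c<M$. Both claims follow because $M_c$ never decreases.

(d) A redundant node can be replaced by any inactive alive node, and a dead node has the largest possible load. This gives the first claim. Similarly, an active node never has a larger load than an inactive node of its own site. The second claim follows by induction over the slots. ∎

## Appendix B. Proof of Lemma 2

(a) By Lemma 1(a), a minimum connected set is a left-to-right path. It visits each of the left columns $n+1,\dots,1$, since no hop can skip one. Site $(i,g)$ links to $(i-1,g')$ exactly when $g'\le g$.

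Let $g\le j$. After the deletion, column $n+2-g$ contains only rows at most $g$, and column $n+1-g$ contains only rows at least $g$. The only links between these columns join the two large sites of row $g$. The path thus contains these $2j$ large sites, and at least one site in each of the columns $n-j,\dots,1$.

Those last columns contain only rows at least $j$. If the path has exactly $n+j$ nodes in the left columns $n+1,\dots,1$, it must therefore stay in row $j$ from $(n+1-j,j)$ to $(1,j)$. The same holds in the right half by symmetry.

The left column 1 reaches only positions at most $a_n<0$. The right column 1 is reached only from positions at least $-a_n>0$. Hence the path has at least two nodes between these columns, and at least $2(n+j)+2$ nodes in all.

In the case of equality, the first middle node is reached from $a_j-1$, and the second reaches $1-a_j$.

- In $\mathcal H_1$, the only possibility is $(A_j,B_j)$.
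- In $\mathcal F$, the first lies in $X$ or $A_j$, and the second in $B_j$ or $Y$. All these pairs are linked except $(X,Y)$.
- In $\mathcal H_2$, site $X$ lies to the right of $a_n$, and $Y$ reaches only $\frac32-4\epsilon<1-a_n$. So the first lies in $X'$ or $A_j$, and the second in $B_j$ or $Y'$. Only $(A_j,B_j)$ is linked.

The resulting sets are exactly the $j$-routes, and they are connected.

(b) We have $W=W_0$ in $\mathcal H_1$. In the other two networks, $W=W_\xi$ with $\xi$ the position of $Y$. For every $j$, the sites of $L_n$ form a path together with

- $(A_j,B_j)$ in $\mathcal H_1$;
- either $(A_j,Y)$ or $(X,B_j)$ in $\mathcal F$;
- either $(A_j,Y,Y')$ or $(X',X,B_j)$ in $\mathcal H_2$.

Use each of these paths for $sE$ slots. This gives $wE$ slots in total and respects the energy of every site. ∎

## Appendix C. Proof of Lemma 3

Both ends of each empty gap of length 1 must be active. Hence a set is connected in $\mathcal H_R^+$ exactly when it contains a connected set of $\mathcal H_R$, a pool node, a node of every junction, and a node from each pair of a thin site and an adjacent thick site.

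Apart from its junctions, a chain therefore needs at least $k$ nodes, and $k$ suffice only if they are its thin nodes. In that case we call the chain *short*. We call it *long* if it uses exactly one least-loaded node from each thick site and no thin node.

*Maximum lifetime.* The cut $W$ gives $T_{\max}\le wE$. Conversely, use the schedule of Lemma 2(b), whose sets have at least $m_0$ nodes. Each junction, and a group of $w$ pool nodes, supplies one node per slot. Make all chains long for $(w-1)E$ slots and short for $E$ slots. In the latter slots, activate $K$ further pool nodes. Every slot then has at least $M$ nodes.

*The run.* Call $\mathcal H_R$ together with the pool the *head*. A subset of the head is *admissible* if it is alive and contains a connected set of $\mathcal H_R$ and a pool node. Let $m_c$ be the least size of an admissible set. While a $j$-route is alive,
$$m_0+1\le m_c\le\nu-1.$$

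For each chain, let $z$ be the number of earlier slots in which it was short. In a slot of period $h$, let $d$ be the number of chains with $z=h$, and put
$$m^*=\max\{m_c,\ m_0+1+d\}.$$
Activate an admissible set of $m^*$ nodes with least total load, and one least-loaded node of each junction. Make the $m^*-m_0-1$ chains with the smallest $z$ short, and all others long. This uses exactly $M$ nodes.

We prove by induction over the slots that this choice is optimal for energy balancing, and that the following invariants hold at the start of period $h$:

- **(I1)** Every chain has $z\in\{h,h+1\}$, and at most $w\nu$ chains have $z=h+1$.
- **(I2)** Every pool node has load $h-1$ or $h$.

Both hold for $h=0$.

*The invariants persist.* In the burst, $d\ge K-w\nu\ge\nu$. Thus $m^*=m_0+1+d$, and exactly the chains with $z=h$ are short. Afterwards, all chains have $z=h+1$.

In the other slots of the period, $d=0$ and $m^*=m_c$. At most $\nu$ chains are short in each of them. No chain is chosen twice in these slots, because $K\ge w\nu$. This gives (I1) for the next period.

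The pool supplies one node in each slot outside the burst. In the burst, it supplies at least $K-w\nu-N_0\ge\Pi-K/E$ nodes and at most $m_0+1+K$ nodes. Its total per period thus lies between $\Pi-K/E$ and $\Pi$. After $h\le E$ periods, its average load lies in $[h-1,h]$, and Lemma 1(d) gives (I2).

During period $h$, no node outside $\mathcal H_R$ has load above $h+2<E$. All these nodes are therefore alive.

*The choice is optimal.* The prescribed set is feasible and has $M$ nodes. Energy balancing therefore minimizes the total load over alive connected sets of size $M$. Equivalently, it minimizes the total *cost*, where the cost of a node is its load minus $h$.

Junction nodes have nonnegative cost, and the least cost in each junction is zero. Thin nodes have cost $z-h\ge0$.

The total load of a thick site is the number of earlier slots in which its chain was long. Before any slot of period $h$, this number lies between $h(w-1)-1$ and $(h+1)(w-1)-1$. Hence the least load $\ell$ in the site is $h-1$ or $h$, and at most one of its nodes has negative cost. It follows that the long choice has the least cost among all subsets of the thin and thick nodes of a chain.

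The short choice exceeds this cost by
$$k(z-h)+(k+1)(h-\ell).$$
This *excess* is zero if $z=h$, because the slot is then a burst and $\ell=h$. Otherwise it is at least $k$. Within a slot, it is nondecreasing in $z$.

Let $F(m)$ be the least cost of an admissible set of size $m$. Let $\pi(m)$ be the sum of the $m-m_0-1$ smallest excesses. A connected set of $M$ nodes with $m$ nodes in the head has at least $m-m_0-1$ short chains. Up to a constant independent of the set, its cost is therefore at least $F(m)+\pi(m)$. The prescribed set attains this bound for $m=m^*$. It remains to compare $m^*$ with the other possible values of $m$.

If $m<m^*$, the slot is a burst and $\pi(m)=\pi(m^*)=0$. By (I2), the pool has $\Pi\ge m^*$ nodes of nonpositive cost. Padding with pool nodes gives $F(m^*)\le F(m)$.

If $m>m^*$, take an admissible set of size $m_c$ and pad it to size $m^*$ with nodes from a set attaining $F(m)$. The resulting load exceeds the load of the latter set by at most $(\nu-1)E$. In terms of cost,
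$$F(m^*)\le F(m)+(\nu-1)E+h(m-m^*)\le F(m)+k(m-m^*).$$
All zero excesses are already counted in $\pi(m^*)$, so $\pi(m)\ge\pi(m^*)+k(m-m^*)$. Thus $m^*$ is optimal in both cases, and the induction is complete.

*Properties (a)–(c).* Outside bursts, $m^*=m_c$. This gives (a), and no node of $\mathcal H_R$ is redundant in those slots.

In the burst of period $h$, some pool node is inactive because $m^*<\Pi$. Its load is at most $h\le t/w$, so Lemma 1(d) gives (b).

In the same burst, at least two pool nodes are active. They are redundant and have load at least $h-1$. By Lemma 1(d), every node of $\mathcal H_R$ with load below $h-1$ is active. By induction on $h$, all nodes of $\mathcal H_R$ have load at least $h-1$ after this burst. Since $h\ge t/w-1$ throughout period $h$, this gives (c). ∎
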